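# Facility Location in Dynamic Flow Networks of Treewidth $w\ge 2$: Under SETH, Approximating the Number of Facilities Has Time Exponent $(w+1)/\varepsilon\pm O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suriya, Suppakitpaisarn, Chaidee and Sukkasem gave greedy algorithms for two evacuation problems with a deadline: 1) placing $\kappa$ facilities to save as many evacuees as possible, and 2) placing as few facilities as possible to save everyone. We study how far their guarantees can be improved on tree-like networks.

For the second problem, fix a treewidth bound $w\ge2$ and $\varepsilon>0$, and let $p=\lceil (w+1)/\varepsilon\rceil$. A $(1+\varepsilon)$-approximation can be found with $O(|V|^p)$ maximum flow computations. Our main result is that, for $p\ge5$ and numbers written in binary, the Strong Exponential Time Hypothesis (SETH) rules out every algorithm whose exponent is below $p-3$. On trees, the same problem is exactly solvable in polynomial time.

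The first problem is strongly NP-hard already on trees of depth two with unit capacities. For every fixed $\kappa\ge2$ and $\delta>0$, SETH rules out exact algorithms with running time $O(|V|^{\kappa-\delta})$ on these trees. For every fixed $\varepsilon>0$, ratio $1-\varepsilon$ is attainable on all trees with polynomially many maximum flow computations.

**2012 ACM Subject Classification** Theory of computation → Network flows; Theory of computation → Facility location and clustering; Theory of computation → Problems, reductions and completeness

**Keywords and phrases** Dynamic Networks, Facility Location, Hardness of Approximation, Treewidth

## 1 Introduction

A facility location problem asks for a small set of vertices that serves the rest of a graph well. Such problems are usually hard on general graphs and often easy on trees. For example, on a tree one can place $\kappa$ facilities in polynomial time so as to maximize the population within a given distance of them [18].

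In a dynamic flow network [9], an edge has both a transit time and a limit on the number of people who may enter it per time step. Whether a person reaches a facility in time then depends on who else uses the same roads. Most work on facility location in this model minimizes the evacuation time; see the survey [11]. Polynomial algorithms are known for paths [10] and trees [4] when the flow is confluent, that is, when everyone leaving a vertex takes the same edge.

Suriya et al. [22] fix a deadline $t$ and allow flows to split. They prove that $\mathsf{flow}_t(S)$, the number of people who can reach the facility set $S$ in time, is monotone and submodular. This gives ratio $1-1/e$ for maximizing the number of people saved, and ratio $O(\log n)$ for minimizing the number of facilities that save all $n$ people.

On general graphs, the hitting set reduction of Belmonte et al. [2], combined with [8, 7], shows that neither the constant $1-1/e$ nor the order $\log n$ can be improved unless P = NP. That reduction involves no congestion and gives no bound on the treewidth. The closest work we know for bounded treewidth concerns static flows. For the static counterpart of the minimization problem, Andreev et al. [1] give an exact algorithm on trees, NP-hardness for bounded treewidth, and a $(w+1)$-approximation for treewidth $w$.

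### 1.1 Our Contributions

We keep the numbering of [22].

- **Problem 1:** Save the most evacuees by the deadline with $\kappa$ facilities.
- **Problem 2:** Save all evacuees by the deadline with the fewest facilities.

Our main result is the following (Theorem 11 and Corollary 12).

> Fix $w\ge2$ and $\varepsilon>0$ such that $p=\lceil (w+1)/\varepsilon\rceil\ge5$. Under SETH, for no $\delta>0$ can Problem 2, with numbers in binary, be approximated within $1+\varepsilon$ on networks of treewidth at most $w$ in time $O(|V|^{p-3-\delta})$. This holds even if the running time may have further factors polynomial in $t$ and in the bit length of the largest number.

A standard bottom-up method attains ratio $1+\varepsilon$ with $O(|V|^p)$ evaluations of $\mathsf{flow}_t$ (Theorem 3). Thus SETH determines the best exponent up to an additive constant that depends on neither $w$ nor $\varepsilon$. At treewidth two, for example, a guarantee of 10% takes $O(|V|^{30})$ evaluations, and exponents below 27 are ruled out. The condition $w\ge2$ is needed, because Problem 2 is polynomial on trees (Proposition 4).

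Problem 1 is hard even on trees. It is strongly NP-hard and W[2]-hard on trees of depth two with unit capacities and at most one evacuee per vertex. Under SETH, no exact algorithm on these trees has exponent below $\kappa$, for any fixed $\kappa\ge2$ (Theorem 14). So the enumeration of all $\kappa$-sets, used as the baseline in [22], is close to optimal there. The ratio $1-1/e$ can nevertheless be raised to $1-\varepsilon$ on trees (Proposition 16).

Several tools in the main proof have earlier sources.

- Splitting an assignment into $k$ parts to obtain exponent $k$ follows Pătraşcu and Williams [19].
- SETH lower bounds for approximating parameterized set cover are due to Karthik, Laekhanukit and Manurangsi [15] and Lin [17]. Our Lemma 9 is in the spirit of Lin's reduction and uses Rabin's information dispersal [20].
- Geometrically growing demands are used to imitate priorities by Chuzhoy et al. [5].
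- Hitting sets that are connected in a host graph are studied by Jansen [14], and an unweighted relative of Lemma 7 by Knauer and Ueckerdt [16].

The difficulty here is that a facility may be placed at any vertex and absorbs everything that reaches it. A solution can therefore disable a hard part of the network by occupying a small separator. We construct networks in which *any* $k$ choice gadgets that remain connected form a hard instance, and in which preventing this costs almost $w+1$ facilities for every $k+2$ gadgets.

### 1.2 Paper Organization

Section 2 defines the problems and gives the algorithms for Problem 2. Section 3 proves the lower bound for bounded treewidth. Section 4 treats Problem 1 on trees. Section 5 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Problem Definition

A network consists of a simple undirected graph $G=(V,E)$, a number $\mathsf n(v)\in\mathbb Z_{\ge0}$ of evacuees at each vertex, and a positive integer capacity $\mathsf c(e)$ and transit time $\mathsf d(e)$ for each edge. We write $\mathsf n(X)=\sum_{v\in X}\mathsf n(v)$ and $n=\mathsf n(V)$.

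Time runs through $0,1,\dots,t$. At each step, up to $\mathsf c(e)$ people may enter $e$ from each end, and they reach the other end $\mathsf d(e)$ steps later. Waiting at vertices is unrestricted.

For $S\subseteq V$, let $\mathsf{flow}_t(S)$ be the largest number of evacuees who can reach $S$ by time $t$. It is the value of a maximum flow in the time-expanded network [9, 22]. By integrality and flow decomposition, we may describe a plan by giving each evacuee a timed walk.

▶ **Problem 1.** *Given a network, $t$ and $\kappa$, maximize $\mathsf{flow}_t(S)$ over sets $S\subseteq V$ of size $\kappa$.*

▶ **Problem 2.** *Given a network and $t$, minimize $|S|$ subject to $\mathsf{flow}_t(S)=n$.*

For $X\subseteq V$, put $\mathsf{out}(X)=\mathsf{flow}_t(V\setminus X)-\mathsf n(V\setminus X)$. This is the largest number of evacuees of $X$ who can reach a vertex outside $X$ in time.

▶ **Proposition 1.** *For every $S\subseteq V$, we have $\mathsf{flow}_t(S)=\mathsf n(S)+\sum_C\mathsf{out}(C)$, where $C$ ranges over the components of $G-S$.*

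**Proof.** An evacuee of $C$ must leave $C$ to be saved, which gives "$\le$". Conversely, take an optimal plan for each $C$ and stop each walk at its first vertex outside $C$. That vertex lies in $S$. The plan for $C$ now uses only edges with an end in $C$, so the plans use disjoint edge sets and can run together. ◀

### 2.2 Treewidth and the Strong Exponential Time Hypothesis

A *tree decomposition* of $G$ assigns a bag $B_x\subseteq V$ to each node $x$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of $G$ is the least possible width.

We use the following standard facts [6]. Every clique lies in some bag. If the decomposition is rooted and $V_x$ is the union of the bags in the subtree of $x$, then no edge joins $V_x\setminus B_x$ to $V\setminus V_x$. Moreover, every connected subset of $V_x\setminus B_x$ lies in $V_y$ for some child $y$ of $x$. For fixed $w$, a decomposition of width at most $w$ with $O(|V|)$ nodes can be found in linear time if one exists [3].

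SETH [13] asserts that for every $\eta>0$ there is an $\omega$ such that satisfiability of $\omega$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

The notation $O^*(\cdot)$ hides factors polynomial in $t$ and in the bit length of the largest input number. One evaluation of $\mathsf{flow}_t$ takes time $O^*(|V|^{O(1)})$, with an absolute constant in the exponent. The test $\mathsf{flow}_t(S)=n$ is polynomial even when $t$ is written in binary, by the algorithm of Hoppe and Tardos [12]; see [2, Lemma 1].

### 2.3 Blocked Sets and Algorithms for Problem 2

▶ **Definition 2.** *A set $X\subseteq V$ is* blocked *if $\mathsf{flow}_t(V\setminus X)<n$. For $Y\subseteq V$, a* repair *of $Y$ is a set $Q\subseteq Y$ such that $Y\setminus Q$ is not blocked. Let $\tau(Y)$ be the least size of a repair.*

Supersets of blocked sets are blocked. By Proposition 1, every blocked set has a blocked component. Hence $S$ is feasible for Problem 2 exactly when it meets every connected blocked set, and the optimum is $\tau(V)$.

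A repair of $Y$ restricts to a repair of each subset of $Y$. Therefore
$$\sum_i\tau(Y_i)\le\tau(Y)\qquad\text{for pairwise disjoint sets }Y_i\subseteq Y. \tag{1}$$

Algorithm 1 combines the usual bottom-up argument for hitting connected subgraphs (compare [21, 1]) with exhaustive search.

---
**Algorithm 1** Bottom-up algorithm for Problem 2.

**Input:** A network, a deadline, a rooted tree decomposition of width at most $w$, and an integer $p\ge1$
**Output:** A facility set $S$

1. $S\leftarrow\emptyset$; $R\leftarrow V$
2. **for** each node $x$, children before parents, **do**
3. &emsp;$Y\leftarrow V_x\cap R$
4. &emsp;**if** $\tau(Y)\ge p$ **then**
5. &emsp;&emsp;add to $S$ the set $B_x\cap R$ and a minimum repair of each component of $G[Y\setminus B_x]$
6. &emsp;&emsp;$R\leftarrow R\setminus Y$
7. add to $S$ a minimum repair of $R$

---

▶ **Theorem 3.** *For fixed $w$ and $p$, Algorithm 1 approximates Problem 2 within $1+(w+1)/p$ on networks of treewidth at most $w$. It makes $O(|V|^p)$ tests of the form $\mathsf{flow}_t(\cdot)=n$.*

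**Proof.** Once a node $y$ has been processed, $\tau(V_y\cap R)<p$, and this stays true as $R$ shrinks. So every repair in Lines 5 and 7 has size below $p$. Each such repair can be found, and each condition in Line 4 decided, by trying all sets of size below $p$. There are $O(|V|)$ nodes and at most $|V|$ components in total, which gives the number of tests.

Suppose that a connected blocked set $X$ avoids the output. It cannot lie inside the final $R$, because of Line 7. Consider the first removed set $Y=V_x\cap R$ that meets $X$. At that moment $X\subseteq R$, so $X$ avoids $B_x$. Thus $X$ lies in one component of $G[Y\setminus B_x]$ and avoids its repair, which is impossible. The output is therefore feasible.

By (1), each execution of Line 5 adds at most
$$\tau(Y)+w+1\le\Bigl(1+\frac{w+1}{p}\Bigr)\tau(Y)$$
vertices. The removed sets and the final $R$ are pairwise disjoint, so a second use of (1) gives the ratio. ◀

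▶ **Proposition 4.** *Problem 2 is solvable in polynomial time on trees.*

**Proof.** Root the tree, and let $V_x$ consist of $x$ and its descendants. Start with $R=V$ and scan the vertices upwards. Whenever $Y=V_x\cap R$ is blocked, add $x$ to $S$ and remove $Y$ from $R$.

At such a moment, the components of $G[Y\setminus\{x\}]$ are not blocked, since the children of $x$ have been processed. The final $R$ is not blocked either. Feasibility follows as in Theorem 3, with $\{x\}$ in place of $B_x$. The removed sets are $|S|$ disjoint blocked sets, so $S$ is optimal. Each of the $|V|$ tests is polynomial by [12]. ◀

## 3 Proof for the Lower Bound on Bounded Treewidth

We first show that a dynamic flow network can express many covering constraints on the same graph without interference between them.

▶ **Definition 5.** *A* request system *is a multigraph with a list of requests $(v_i,\rho_i)$, $i=1,\dots,r$, where $v_i$ is a vertex and $\rho_i$ is a positive integer. Every edge has a positive integer length and a* level *in $\{1,\dots,r\}$. The* ball *$R_i$ is the set of vertices within distance $\rho_i$ of $v_i$ along edges of level at least $i$.*

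▶ **Lemma 6.** *Consider a request system of treewidth at most $w$, where $w\ge2$. There is an instance of Problem 2 of treewidth at most $w$ whose optimum is the least size of a set meeting all the balls. It has one extra vertex for each edge and each request. Its deadline is $t=2\max_i\rho_i+2$, and its numbers have $O(r\log(|E|t))$ bits.*

**Proof.** Replace each edge $uv$ of length $\ell$ by a path $u,x,v$ with transit times $1$ and $2\ell-1$. Both new edges inherit the level of $uv$. For each request $i$, attach a leaf $s_i$ to $v_i$ by an edge of level $i$ and transit time $t-2\rho_i$. The resulting graph $G=(V,E)$ is simple. Adding bags of size at most three shows that its treewidth is at most $w$.

Put $\Lambda=4|E|t+1$. Place $\Lambda^i$ evacuees at $s_i$, and none at other vertices. Give each edge of level $\lambda$ the capacity $2\Lambda^\lambda$. Let $R_i'$ be the set of vertices within transit time $t$ of $s_i$ along edges of level at least $i$. We claim that $S$ is feasible if and only if it meets every $R'_i$.

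If it does, send all evacuees of $s_i$, without waiting, along a path witnessing $S\cap R'_i\ne\emptyset$. An edge of level $\lambda$ carries at most $\sum_{i\le\lambda}\Lambda^i\le2\Lambda^\lambda$ people in total, so the plan is valid.

If $S$ misses $R_i'$, every saved evacuee of $s_i$ crosses an edge of level below $i$. Each edge has two directions and at most $t$ usable entry times. So at most $2|E|t\cdot2\Lambda^{i-1}<\Lambda^i$ of these evacuees are saved. This proves the claim.

The original vertices in $R'_i$ are exactly those of $R_i$. It remains to see that the new vertices are never needed. If $s_j\in R_i'$, then $v_j\in R_i'$. Now suppose that the subdivision vertex $x$ of $uv$ lies in $R_i'$. A witnessing path reaches original vertices at even times. Either it passes through $u$, or it reaches $x$ from $v$ at an odd time. In the latter case it can be extended to $u$, because $t$ is even. So $u\in R_i'$. Each new vertex can thus be replaced by an original vertex that meets all the same sets $R_i'$. ◀

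The next lemma is the source of the coefficient $w+1$.

▶ **Lemma 7.** *Let $w\ge2$ and $k,L\ge1$, and put $K=(k+2)L$. There is a graph $H$ of treewidth at most $w$ with pairwise disjoint cliques $P_1,\dots,P_K$ of size $w-1$, called* ports*, that has the following property. If every component of $H-Z$ meets fewer than $k$ ports, then $|Z|\ge(w+1)L-1$.*

**Proof.** Let $m_1=\lfloor (k+2)/2\rfloor$ and $m_2=\lceil (k+2)/2\rceil$. A *strip* has as its vertices the integers from $-m_1(w-1)$ to $w+m_2(w-1)$. Two vertices are adjacent when they differ by at most $w$. Divide the negative vertices into $m_1$ ports, and the vertices above $w$ into $m_2$ ports, each consisting of $w-1$ consecutive integers.

To form $H$, take $L$ strips, a path $e_0,e_1,\dots,e_L$, and vertices $c_1,\dots,c_L$. Join $c_j$ to $e_{j-1}$, to $e_j$, and to the vertices $0$ and $w$ of strip $j$.

The intervals of $w+1$ consecutive integers form a decomposition of a strip of width $w$. The triangle $\{c_j,0,w\}$ is attached to the strip along an edge. The triangles $\{c_j,e_{j-1},e_j\}$ meet each other and the rest of the graph only in cut vertices. Since $w\ge2$, the treewidth of $H$ is at most $w$.

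Let $Z$ be as in the statement. Call a strip *light* if it contains at most $w$ vertices of $Z$. In a light strip, $Z$ contains at most $w/(w-1)\le2$ entire ports. The surviving vertices therefore meet at least $k$ ports, so they cannot induce a connected graph. Hence two successive survivors differ by more than $w$. It follows that $Z$ meets the strip in exactly an interval $\{i,\dots,i+w-1\}$.

If $i\le0$, all vertices from $w$ upwards survive. If $i\ge1$, all vertices from $0$ downwards survive. In both cases, a light strip $j$ has a connected set of survivors that is adjacent to $c_j$ and meets at least $m_1$ ports.

Now let $j<j'$ be light strips with $c_j,c_{j'}\notin Z$. Since $2m_1\ge k$, the vertices $c_j$ and $c_{j'}$ lie in different components of $H-Z$. So $Z$ contains one of $e_j,\dots,e_{j'-1}$.

Suppose there are $a$ light strips, of which $a'$ have $c_j\in Z$. Applying the previous paragraph to consecutive pairs among the other $a-a'$ gives at least $a-a'-1$ distinct path vertices in $Z$. Therefore
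$$|Z|\ge wa+(w+1)(L-a)+a'+(a-a'-1)=(w+1)L-1.\qquad◀$$

We next encode a formula so that any $k$ ports suffice to test it. Fix $w,k,L$ and the graph $H$, and put $q=K+(w+1)L$. Fix a field $\mathbb F$ of order $2^\beta\ge K$ and distinct points $\xi_1,\dots,\xi_K\in\mathbb F$. Let $\varphi$ be an $\omega$-CNF formula with $\nu$ variables. All parameters except $\nu$ are treated as constants.

Put $s=\lceil\nu/(k\beta)\rceil$. After adding unused variables, divide the variables into $s$ *columns* of $k\beta$ variables each. Read the bits of column $j$ as the coefficients of a polynomial $\pi_j$ over $\mathbb F$ of degree below $k$. The *$g$-th share* of an assignment is
$$(\pi_1(\xi_g),\dots,\pi_s(\xi_g))\in\mathbb F^s .$$

An *option* is a pair $(g,y)$ with $g\in\{1,\dots,K\}$ and $y\in\mathbb F^s$. There are $O(2^{\nu/k})$ options.

Let $I\subseteq\{1,\dots,K\}$ have size $k$, and let $J$ be a set of columns. By interpolation, any tuple $(z_g)_{g\in I}$ of vectors in $\mathbb F^J$ determines the variables in the columns of $J$. Call the tuple *bad* if some clause has all its variables in these columns and is false.

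▶ **Definition 8.** *A* refutation for $I$ *consists of a set $J$ of at most $\omega q^k$ columns and sets $\mathcal L_g\subseteq\mathbb F^J$, $g\in I$, such that every tuple in $\prod_{g\in I}\mathcal L_g$ is bad. An option $(g,y)$* escapes *the refutation if $g\in I$ and $y|_J\notin\mathcal L_g$.*

Empty sets $\mathcal L_g$ are allowed, so every $I$ has a refutation. There are polynomially many choices of $J$, and constantly many choices of the sets $\mathcal L_g$ for each. Hence all refutations can be listed in time $\mathrm{poly}(\nu)$. Let $D$ be their total number.

▶ **Lemma 9.**

1. *If $\varphi$ is satisfiable, there are options $(1,y_1),\dots,(K,y_K)$ such that every refutation is escaped by one of them.*
2. *If $\varphi$ is unsatisfiable, then for every $k$-set $I$ and every set $X$ of at most $q$ options, some refutation for $I$ is escaped by no member of $X$.*

**Proof.** For the first part, take the shares of a satisfying assignment. Their restrictions to any $I$ and $J$ interpolate to part of that assignment, so they do not form a bad tuple. Thus, for any refutation, $y_g|_J\notin\mathcal L_g$ for some $g\in I$.

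For the second part, let $X_g=\{y:(g,y)\in X\}$. Each of the at most $q^k$ tuples in $\prod_{g\in I}X_g$ interpolates to a full assignment. Choose one false clause for each tuple. Let $J$ consist of the columns containing a variable of a chosen clause, so that $|J|\le\omega q^k$.

Put $\mathcal L_g=\{y|_J:y\in X_g\}$. Every tuple in $\prod_g\mathcal L_g$ is the restriction of a tuple in $\prod_g X_g$, and is therefore bad. No member of $X$ escapes this refutation. ◀

A *shape* is a pair $(Y,I)$ in which $Y\subseteq V(H)$ is connected, $|I|=k$, and $Y$ meets $P_g$ for every $g\in I$. The number of shapes is a constant.

▶ **Lemma 10.** *In time $2^{\nu/k}\mathrm{poly}(\nu)$ one can construct a request system of treewidth at most $w$ with the following properties. Its vertices are those of $H$, the options, and further vertices $\gamma_1,\dots,\gamma_K$. The number of requests and all lengths and radii are at most $\mathrm{poly}(\nu)$. Its balls are exactly the following sets:*

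- **(A)** *for each $g$, the set $\{\gamma_g\}\cup\{(g,y):y\in\mathbb F^s\}$;*
- **(B)** *for each shape $(Y,I)$ and each refutation for $I$, the set $Y$ together with the options escaping that refutation.*

**Proof.** Let $h=|V(H)|$. Number the shapes $\sigma=1,\dots,\Sigma$, and put $U_\sigma=(h+1)^\sigma D$ for $\sigma\le\Sigma+1$. Then
$$U_{\sigma+1}>hU_\sigma+D. \tag{2}$$

Consider shape $\sigma=(Y,I)$. Choose a spanning tree of $H[Y]$ with a root $v_\sigma$. Add a new copy of each of its edges, with length $U_\sigma$; call these the *tree edges* of $\sigma$. For each $g\in I$, choose a vertex $a_g\in P_g\cap Y$, and let $h_g\le h-1$ be its depth in the tree.

For the $\ell$-th refutation for $I$, create a request $(\sigma,\ell)$ at $v_\sigma$ with radius $hU_\sigma+\ell$. Join each escaping option $(g,y)$ to $a_g$ by a new edge of length $(h-h_g)U_\sigma+\ell$; call these the *option edges* of $(\sigma,\ell)$. All edges created for shape $\sigma$ have length at least $U_\sigma$.

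Finally, join each $\gamma_g$ to all options $(g,y)$ by edges of length $U_{\Sigma+1}$, and create a request at $\gamma_g$ with radius $U_{\Sigma+1}$.

List the requests $(\sigma,\ell)$ in lexicographic order, followed by the $K$ requests at the vertices $\gamma_g$. Assign levels as follows.

- An option edge gets the index of its own request.
- A tree edge of $\sigma$ gets the index of the last request of $\sigma$.
- An edge at a vertex $\gamma_g$ gets the largest index.

A request at $\gamma_g$ can use only edges of the third kind, and one such edge exhausts its radius. Its ball is therefore the set (A).

Now consider request $(\sigma,\ell)$. By (2), the edges of later shapes and the edges at the vertices $\gamma_g$ are longer than its radius. The other edges of sufficient level are the tree edges of $\sigma$ and the option edges of $(\sigma,\ell')$ with $\ell'\ge\ell$. The tree edges reach all of $Y$ within the radius. A path from $v_\sigma$ whose first option edge belongs to $(\sigma,\ell')$ has length exactly $hU_\sigma+\ell'$ at the end of that edge. This is within the radius only if $\ell'=\ell$, and then the path cannot continue. So the ball is the set (B).

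For the treewidth, start with a decomposition of $H$ of width at most $w$. For each $g$, attach the bag $P_g\cup\{\gamma_g\}$ to a bag containing the clique $P_g$. To this new bag attach $P_g\cup\{\gamma_g,(g,y)\}$ for every $y$. These bags have size at most $w+1$ and cover all remaining edges.

The size bounds hold because $h$ and $\Sigma$ are constants and $D=\mathrm{poly}(\nu)$. ◀

The main theorem combines these four lemmas.

▶ **Theorem 11.** *Assume SETH. Let $w\ge2$ and $k\ge2$ be integers, let $\delta>0$, and let*
$$1\le\alpha<1+\frac{w+1}{k+2}.$$
*Then no algorithm approximates Problem 2 within $\alpha$ on networks of treewidth at most $w$ in time $O^*(|V|^{k-\delta})$.*

**Proof.** We may assume $\delta\le1$. Choose $L$ so large that $K=(k+2)L$ satisfies
$$\alpha K<K+(w+1)L-1. \tag{3}$$
Given an $\omega$-CNF formula $\varphi$, apply Lemma 10 and then Lemma 6. In time $2^{\nu/k}\mathrm{poly}(\nu)$ this produces a network of treewidth at most $w$ with at most $2^{\nu/k}\mathrm{poly}(\nu)$ vertices. The deadline and all bit lengths are at most $\mathrm{poly}(\nu)$. The optimum is the least size of a set meeting all sets (A) and (B).

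If $\varphi$ is satisfiable, the $K$ options from Lemma 9(1) meet all these sets. So the optimum is at most $K$.

Suppose that $\varphi$ is unsatisfiable, and let $S$ meet all the sets. We show that $|S|\ge K+(w+1)L-1$. This is clear if $|S|>q$, so assume $|S|\le q$. The sets (A) are pairwise disjoint and avoid $H$, so $S$ has at least $K$ vertices outside $H$.

Put $Z=S\cap V(H)$. Suppose that a component $Y$ of $H-Z$ meets $k$ ports, and let $I$ be their index set. Then $(Y,I)$ is a shape. By Lemma 9(2), some refutation for $I$ is escaped by no option in $S$. The corresponding set (B) is disjoint from $S$, a contradiction. Lemma 7 therefore gives $|Z|\ge(w+1)L-1$, as required.

By (3), an $\alpha$-approximation algorithm decides whether $\varphi$ is satisfiable. If it runs in time $O^*(|V|^{k-\delta})$, the total time is
$$\bigl(2^{\nu/k}+2^{(1-\delta/k)\nu}\bigr)\mathrm{poly}(\nu)=O\bigl(2^{(1-\delta/(2k))\nu}\bigr).$$
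The saving $\delta/(2k)$ does not depend on $\omega$, which contradicts SETH. ◀

▶ **Corollary 12.** *Fix $w\ge2$ and $\varepsilon>0$, and let $p=\lceil (w+1)/\varepsilon\rceil$. On networks of treewidth at most $w$, Problem 2 has a $(1+\varepsilon)$-approximation that uses $O(|V|^p)$ evaluations of $\mathsf{flow}_t$. If $p\ge5$ and SETH holds, it has none with running time $O^*(|V|^{p-3-\delta})$ for any $\delta>0$.*

**Proof.** The first statement follows from Theorem 3. For the second, take $k=p-3$. Then $k+2=p-1<(w+1)/\varepsilon$, so Theorem 11 applies with $\alpha=1+\varepsilon$. ◀

Theorem 11 also covers large ratios. Suppose an algorithm runs in time $f(w)\cdot O^*(|V|^c)$ for some function $f$ and a fixed integer $c\ge1$. Taking $k=c+1$ shows that, under SETH, its ratio is at least $1+(w+1)/(c+3)$ for every $w\ge2$.

## 4 Proof for the Results on Trees

We reduce from Set Cover. The input is a list of sets $A_1,\dots,A_M\subseteq\{1,\dots,D\}$ and an integer $1\le\kappa\le M$. The question is whether $\kappa$ of the sets cover $\{1,\dots,D\}$.

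Let $m_\ell$ be the number of sets containing $\ell$. Put $t=2MD+M+2$, $Z_0=0$, and
$$Z_\ell=2\kappa M\ell-(\ell-1)(M-\kappa)-m_\ell+1\qquad(1\le\ell\le D).$$
This sequence is increasing. Indeed $Z_1>0$, and each later difference is at least $2\kappa M-(M-\kappa)-M>0$.

The tree has a root $o$ with children $u_1,\dots,u_M$, joined to $o$ by edges of transit time $1$. These vertices have no evacuees. We add the following leaves, each with one evacuee. All capacities are $1$.

- Each $u_j$ has one *private* leaf, at transit time $t$.
- Each $u_j$ has one *ordinary* leaf for every $\ell\in\{1,\dots,D\}$. Its *slack* is $2M\ell$ if $\ell\in A_j$, and $2M\ell+M$ otherwise.
- For every $\ell$, the root has $Z_\ell-Z_{\ell-1}$ ordinary leaves of slack $2M\ell$.

The edge of an ordinary leaf of slack $s$ gets the transit time that puts the leaf at distance $t-s$ from $o$. All these transit times are positive. Let $W$ be the number of ordinary leaves.

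The tree has $O(\kappa MD)$ vertices. Since $Z_D\ge MD+1$, we also have $t\le|V|$.

▶ **Lemma 13.** *Some $\kappa$ facilities save at least $W+\kappa$ evacuees if and only if $\kappa$ of the sets cover $\{1,\dots,D\}$.*

**Proof.** Let $J$ be a set of $\kappa$ indices, and let $a_\ell=|\{j\in J:\ell\in A_j\}|$. Call an ordinary evacuee *external* if its leaf is not a child of any $u_j$ with $j\in J$. The number of external evacuees with slack at most $2M\ell$ is
$$(\ell-1)(M-\kappa)+(m_\ell-a_\ell)+Z_\ell=2\kappa M\ell+1-a_\ell. \tag{4}$$

Suppose that $J$ is a cover, and open $u_j$ for each $j\in J$. The evacuees below these vertices are saved directly, including $\kappa$ private ones. Send every external evacuee to $o$ without waiting. The slacks below any one $u_j$ are distinct, so this causes no conflict.

An evacuee of slack $s$ reaches $o$ at time $t-s$. It may leave along any of the $\kappa$ edges to the facilities, at any time from $t-s$ to $t-1$. Sort the external evacuees by increasing slack, and let the $i$-th leave at time $t-\lceil i/\kappa\rceil$.

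This schedule is valid provided that, for each slack $s$, at most $\kappa s$ external evacuees have slack at most $s$. For $s=2M\ell$, this follows from (4) and $a_\ell\ge1$. Passing to $s=2M\ell+M$ adds at most $M$ evacuees, so it holds there too. Thus $W+\kappa$ evacuees are saved.

Conversely, suppose that $\kappa$ facilities save at least $W+\kappa$ evacuees. A private evacuee can reach only its own leaf and its parent, so at most $\kappa$ private evacuees are saved. Hence exactly $\kappa$ private evacuees and all ordinary evacuees are saved. In particular, the facilities lie in the subtrees of $\kappa$ distinct vertices $u_j$. Let $J$ be their index set.

Every external evacuee with slack at most $2M\ell$ must enter one of the edges $ou_j$, $j\in J$, at a time between $t-2M\ell$ and $t-1$. So the count (4) is at most $2\kappa M\ell$. This gives $a_\ell\ge1$ for all $\ell$. ◀

▶ **Theorem 14.** *Restrict Problem 1 to trees of depth two with unit capacities, at most one evacuee per vertex, and $t\le|V|$.*

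1. *The problem is strongly NP-hard, and W[2]-hard with parameter $\kappa$. It has no fully polynomial approximation scheme unless P = NP.*
2. *Under SETH, for every fixed $\kappa\ge2$ and $\delta>0$, it has no exact algorithm with running time $O(|V|^{\kappa-\delta})$.*

**Proof.** Set Cover is NP-hard, and W[2]-hard with parameter $\kappa$ [6]. Lemma 13 gives a polynomial reduction that preserves $\kappa$ and uses numbers at most $|V|$. Objective values are integers below $|V|$, so a $(1-1/|V|)$-approximation is exact. This proves the first part.

For the second part we use the reduction of [19]. Split the $\nu$ variables of an $\omega$-CNF formula into $\kappa$ nearly equal parts. The elements to be covered are the clauses and the parts. Each assignment to a part gives a set consisting of that part and the clauses that the assignment satisfies. A cover by $\kappa$ sets exists exactly when the formula is satisfiable.

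Here $M=O(2^{\nu/\kappa})$ and $D=\mathrm{poly}(\nu)$, so $|V|\le2^{\nu/\kappa}\mathrm{poly}(\nu)$. The claim follows as at the end of the proof of Theorem 11. ◀

A small change to the tree shows that Proposition 4 does not extend to treewidth two, even with unit capacities.

▶ **Corollary 15.** *On networks of treewidth at most two with unit capacities and at most one evacuee per vertex, Problem 2 is strongly NP-hard. Unless FPT = W[2], it has no $(1+\varepsilon)$-approximation scheme on these networks with running time $f(\varepsilon)\,(|V|t)^{O(1)}$, for any computable $f$.*

**Proof.** Apply the construction to $\kappa$ copies of the given list of sets. For each copy, merge its private leaves into one vertex with a single evacuee. Deleting $o$ leaves a forest, so the treewidth is at most two.

If there is a cover by $\kappa$ sets, take one of its sets from each copy. The plan in Lemma 13 then saves everyone.

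Conversely, suppose that $\kappa$ facilities save everyone. For each copy, one facility must be at its merged vertex or at one of its vertices $u_j$. No other evacuee can reach the merged vertex in time, so a facility there can be moved to one of those $u_j$. The count (4) now yields a cover, as before.

Finally, an approximation with $\varepsilon=1/(2\kappa)$ decides whether the optimum is at most $\kappa$. ◀

We finish by showing that, on trees, every fixed ratio below $1$ is attainable for Problem 1. We use the main theorem of [22], which states that $\mathsf{flow}_t$ is monotone and submodular.

▶ **Proposition 16.** *Fix $0<\varepsilon<1$ and let $b=\lceil2/\varepsilon\rceil$. On trees, Problem 1 can be approximated within $1-\varepsilon$ using $O(|V|^b)$ evaluations of $\mathsf{flow}_t$ and $|V|^{b+O(1)}$ further operations.*

**Proof.** Root the tree, and let $T_v$ be the subtree at $v$. A *lower neighbor* of a connected set $C$ is a vertex outside $C$ whose parent is in $C$. Call $S$ *simple* if every component of $G-S$ has fewer than $b$ lower neighbors.

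We first show that some simple set of size at most $\kappa$ has value at least $(1-\varepsilon)\mathrm{OPT}$. If $\kappa<b$, the optimum itself is simple. Otherwise put
$$\kappa'=\lfloor\kappa(b-1)/b\rfloor\ge(1-2/b)\kappa.$$
By submodularity and $\mathsf{flow}_t(\emptyset)=0$, some $\kappa'$-subset $S$ of an optimal solution has value at least $(\kappa'/\kappa)\mathrm{OPT}$.

Scan the tree upwards. Add a vertex $v\notin S$ to $S$ whenever its component in $T_v-S$ has at least $b$ lower neighbors. The final set is simple, and its value has not decreased. Each added vertex is the nearest proper ancestor in $S$ of at least $b$ members of the final set. So the number $a$ of additions satisfies $ba\le\kappa'+a$. This gives $\kappa'+a\le\kappa' b/(b-1)\le\kappa$.

It remains to find the best simple set. Let $\Phi(v,j)$ be the maximum of $\mathsf n(S)+\sum_C\mathsf{out}(C)$, where $C$ ranges over the components of $T_v-S$. The maximum is over sets $S\subseteq T_v$ of size at most $j$ for which all these components have fewer than $b$ lower neighbors. Define $\Psi(v,j)$ in the same way with the extra condition $v\in S$. Empty maxima are $-\infty$. Then
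$$\Psi(v,j)=\mathsf n(v)+\max_{\sum j_u\le j-1}\ \sum_{u\text{ child of }v}\Phi(u,j_u),$$
$$\Phi(v,j)=\max\Bigl\{\Psi(v,j),\ \max_C\Bigl(\mathsf{out}(C)+\max_{\sum j_u\le j}\ \sum_{u\text{ lower neighbor of }C}\Psi(u,j_u)\Bigr)\Bigr\}.$$
In the second line, $C$ ranges over the connected subsets of $T_v$ that contain $v$ and have fewer than $b$ lower neighbors. Such a set is determined by $v$ and its lower neighbors, so there are $O(|V|^b)$ of them in total. Each maximum over the nonnegative integers $j_u$ is computed in polynomial time by adding one $u$ at a time.

By Proposition 1, the value of $\Phi$ at the root with $j=\kappa$ is the best value of a simple set of size at most $\kappa$. We recover such a set and pad it to size $\kappa$. ◀

## 5 Concluding Remarks

On networks of bounded treewidth, the logarithmic ratio of [22] for Problem 2 can be replaced by $1+\varepsilon$. Under SETH, for every $w\ge2$, the cost is an exponent of $(w+1)/\varepsilon$, up to an absolute additive constant. On trees the two problems separate: saving everyone with the fewest facilities is polynomial, while saving the most people with $\kappa$ facilities is strongly NP-hard.

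The instances in Theorem 11 have a polylogarithmic deadline, so the theorem applies to algorithms that build the time-expanded network. Their capacities and populations have polylogarithmically many bits, but are not polynomially bounded. The theorem therefore does not settle the best exponent when all numbers are written in unary. In that setting, Corollary 15 only excludes an exponent independent of $\varepsilon$.

We also leave open whether Problem 1 on trees has an approximation scheme whose exponent is independent of $\varepsilon$. The relative gap in Theorem 14 is too small to exclude one.

## References

1. Konstantin Andreev, Charles Garrod, Daniel Golovin, Bruce Maggs, and Adam Meyerson. Simultaneous source location. *ACM Transactions on Algorithms*, 6(1), 2009.
2. Rémy Belmonte, Yuya Higashikawa, Naoki Katoh, and Yoshio Okamoto. Polynomial-time approximability of the k-sink location problem. arXiv:1503.02835, 2015.
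3. Hans L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.
4. Di Chen and Mordecai J. Golin. Minmax centered k-partitioning of trees and applications to sink evacuation with dynamic confluent flows. arXiv:1803.09289, 2018.
5. Julia Chuzhoy, Anupam Gupta, Joseph Naor, and Amitabh Sinha. On the approximability of some network design problems. *ACM Transactions on Algorithms*, 4(2), 2008.
6. Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.
7. Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
8. Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
9. Lester R. Ford Jr. and Delbert R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.
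10. Yuya Higashikawa, Mordecai J. Golin, and Naoki Katoh. Multiple sink location problems in dynamic path networks. *Theoretical Computer Science*, 607:2–15, 2015.
11. Yuya Higashikawa and Naoki Katoh. A survey on facility location problems in dynamic flow networks. *The Review of Socionetwork Strategies*, 13:163–208, 2019.
12. Bruce Hoppe and Éva Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.
13. Russell Impagliazzo and Ramamohan Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.
14. Bart M. P. Jansen. On structural parameterizations of Hitting Set: Hitting paths in graphs using 2-SAT. *Journal of Graph Algorithms and Applications*, 21(2):219–243, 2017.
15. Karthik C. S., Bundit Laekhanukit, and Pasin Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.
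16. Kolja Knauer and Torsten Ueckerdt. Clustered independence and bounded treewidth. arXiv preprint, 2023.
17. Bingkai Lin. A simple gap-producing reduction for the parameterized set cover problem. In *ICALP*, 2019.
18. Nimrod Megiddo, Eitan Zemel, and S. Louis Hakimi. The maximum coverage location problem. *SIAM Journal on Algebraic and Discrete Methods*, 4(2):253–261, 1983.
19. Mihai Pătraşcu and Ryan Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.
20. Michael O. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *Journal of the ACM*, 36(2):335–348, 1989.
21. Neil Robertson and Paul D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.
22. Peerawit Suriya, Vorapong Suppakitpaisarn, Supanut Chaidee, and Phapaengmueng Sukkasem. Submodularity property for facility locations of dynamic flow networks. In *ATMOS*, 2023. doi:10.4230/OASIcs.ATMOS.2023.10.
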